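# On Width and Randomness in Submodular Function Maximization under Packing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chekuri, Jayram and Vondrák approximate the multilinear relaxation of a monotone submodular function under linear packing constraints to within $1-1/e-\epsilon$, using $\tilde O(n^2/\epsilon^4)$ value queries and random sampling. We study the cost of removing the chance of error.

For $m$ constraints of width $W$, let $\Delta=\ln m/(W\epsilon^2)$. We give a deterministic algorithm with $n^2(2+\Delta)^{O(1/\epsilon)}$ queries, and prove that deterministic and Las Vegas algorithms need $\Delta^{\Omega(1/\epsilon)}$ queries. The lower bound assumes that $\Delta$ and $1/\epsilon$ exceed an absolute constant, that $m\ge n$, and that $1/\epsilon,\,1/W,\,\ln m\le n^{1/20}$.

When widths below 1 are allowed, no fixed polynomial number of queries lets such algorithms approach $1-1/e$. For a fixed integer $d\ge 1$, their ratio with $n^{d-\Omega(1)}$ queries is at most $1-e^{-1+1/(4d)}+o(1)$. For large $d$ and polynomially many constraints, this loss is tight to within a factor of 3.

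## 1 Introduction

Many algorithms for constrained submodular maximization begin by solving a continuous relaxation. Let $f:2^N\to\mathbb R_+$ be a monotone submodular function on $n$ elements, given by a value oracle. For $\mathbf x\in[0,1]^N$, let $R(\mathbf x)$ contain each $j$ independently with probability $x_j$. The multilinear extension of $f$ is $F(\mathbf x)=\mathbb E[f(R(\mathbf x))]$. Given $A\in\mathbb R_+^{m\times n}$ with $m\ge 3$, we consider

$$\mathsf{OPT}=\max\{F(\mathbf x):\ 0\le \mathbf x\le \mathbf 1,\ A\mathbf x\le \mathbf 1\}.\tag{1}$$

The *width* of the system is $W=1/\max_{i,j}A_{ij}$. Thus $W\ge1$ means that every singleton is feasible. We also allow $W<1$.

Continuous greedy [8] attains the optimal ratio $1-1/e$ up to any $\epsilon>0$. Chekuri, Jayram and Vondrák [9] combined it with multiplicative weight updates (MWU) and obtained this guarantee with $\tilde O(n^2/\epsilon^4)$ value queries, a bound in which the width does not appear. Their algorithm uses randomness only to estimate the partial derivatives of $F$.

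There is reason to hope that this sampling can be removed. Azar and Gamzu [3] gave a deterministic polynomial-time MWU algorithm for the discrete problem when $W=\Omega(\ln m/\epsilon^2)$. Buchbinder and Feldman [5] asked whether algorithms based on the multilinear extension can be derandomized, and later obtained a deterministic $(1-1/e-\epsilon)$-approximation for matroids [6, 7]. Terao [16] reduced its cost to $2^{O(1/\epsilon)}\tilde O(n)$ queries. We show that packing constraints admit no such derandomization that is independent of the width.

### 1.1 Our Results

An algorithm is a *zero-error $\alpha$-approximation* if every execution that terminates returns a feasible $\mathbf x$ with $F(\mathbf x)\ge\alpha\,\mathsf{OPT}$. This includes deterministic and Las Vegas algorithms. Our lower bounds allow unlimited computation and queries to arbitrary sets. Each exhibits a single input on which *every* terminating execution makes many queries.

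The first result shows that each polynomial query budget forces a constant loss.

**Theorem 1.** *Fix an integer $d\ge1$ and $\gamma\in(0,1)$. For all sufficiently large $n$, a zero-error $(1-e^{-1+1/(4d)}+\gamma)$-approximation for (1) needs more than $n^{d-\gamma}$ value queries. This holds for a system of at most $n$ constraints with disjoint supports and width $\Theta(\ln^2 n/n)$.*

For example, a ratio of $0.601$ requires more than $n^{2.99}$ queries, whereas sampling reaches $0.632$ with $\tilde O(n^2)$ queries.¹ The polytope in Theorem 1 is a scaled copy of a partition matroid polytope.

The second result describes the dependence on the width.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon\in(0,\frac12)$ and $\Delta=\frac{\ln m}{W\epsilon^2}$.*

- *(a) There is a deterministic $(1-1/e-\epsilon)$-approximation for (1) that makes $n^2(2+\Delta)^{O(1/\epsilon)}$ value queries. If $\Delta\le c$, it makes $O(n^2/\epsilon^2)$ queries.*
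- *(b) Suppose that $\Delta\ge C$, $\epsilon\le c$, $m\ge n$, and $1/\epsilon,\,1/W,\,\ln m\le n^{1/20}$. Then there is a matrix $A\in\{0,1/W\}^{m\times n}$ for which a zero-error $(1-1/e-\epsilon)$-approximation needs at least $\Delta^{c/\epsilon}$ value queries.*

In this parameter range, the width $\ln m/\epsilon^2$ of Azar and Gamzu is therefore a threshold, up to a constant factor. Above it, the dependence on $1/\epsilon$ is polynomial. Below it, the dependence is exponential, with a base that grows as the width shrinks.

The separation already occurs for 0/1 matrices. With $W=1$, $m=n$ and $\epsilon=n^{-1/20}$, the algorithm of [9] makes $\tilde O(n^{2.2})$ queries, while zero-error algorithms need $\exp(\Omega(n^{1/20}\ln n))$.

The third result is an upper bound for arbitrary width.

**Theorem 3.** *For $\epsilon\in(0,\frac12)$ and any width, there is a deterministic $(1-1/e-\epsilon)$-approximation for (1) that makes $(n\ln m/\epsilon)^{O(1/\epsilon)}$ value queries. Moreover, let $d$ be a sufficiently large fixed integer and let $m$ be bounded by a fixed polynomial in $n$. Then, for large $n$, the ratio $1-1/e-0.27/d$ can be achieved deterministically with $n^d$ queries.*

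Together with Theorem 2(b) at $W=n^{-1/20}$, this shows that the zero-error complexity for unrestricted width is $n^{\Theta(1/\epsilon)}$ when $m=n$ and $n^{-1/20}\le\epsilon\le c$. Theorem 1, applied with $d+1$, also shows that $n^d$ queries must lose at least $0.09/d$ for large $d$.

The lower bounds rest on the fact that an algorithm cannot check the value of a fractional output. We answer all queries according to one fixed function. Afterwards, we lower the value of each set in proportion to the expected distance from a *small random sample* of that set to the queried sets. Sampling makes the perturbation smooth enough to preserve submodularity. If the output has coordinates at most $\delta$, samples of expected size $O(d)$ suffice against $\delta^{-\Omega(d)}$ queries, and the resulting loss is $\Omega(1/d)$.

**Applications:** The same instances bound the amount of randomness required. Suppose that an algorithm uses $\kappa$ random bits and $q\ge1$ queries, and achieves the stated ratio with positive probability on every input. Then the lower bounds of Theorems 1 and 2(b) apply to $2^\kappa q$.

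Theorem 1 also applies to a discrete problem of the kind studied in [2]. One chooses an element from each part of a partition, each chosen element survives independently with probability $\delta$, and the goal is to maximize the expected value of the survivors. Here $\delta=\Theta(\ln^2n/n)$. The good solution in our proof is of exactly this form.

**Other Related Work:** The closest lower bound that we know is due to Jiang et al. [10]. They show that deterministic algorithms need $\Omega(n^{4/3})$ queries to attain exactly $1-1/e$ under a cardinality constraint. They too perturb $1-e^{-|S|/k}$ according to the queries, using interpolation over batches. Their problem can be solved to within $1-1/e-\epsilon$ with $O(n/\epsilon)$ queries [12], whereas ours has lower bounds of every polynomial degree at constant $\epsilon$. For randomized algorithms, near-linear lower bounds appear in [12, 15].

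Our way of hiding the optimum follows [13, 14, 17]. Our algorithm runs the update rule of [9] on the extended multilinear extension of [7], with several copies of each element as in [6]. The scale $\ln m/\epsilon^2$ also arises, through the discrepancy of 0/1 matrices, in the iteration lower bound of Klein and Young [11] for linear packing.

¹ The sampling analysis in [9, Section 3.1.1] assumes $W\ge1$ in order to bound an additive error $O(\epsilon\|\mathbf x\|_1\max_j f(\{j\})/n)$ by $O(\epsilon\,\mathsf{OPT})$. Our matrices have entries in $\{0,1/W\}$ and no zero column. For $W<1$ they satisfy $\|\mathbf x\|_1\le Wn$ and $\mathsf{OPT}\ge W\max_j f(\{j\})$, so the same bound holds.

## 2 Lower bounds - a subsampling point of view

We write $x(S)=\sum_{j\in S}x_j$ and $z_+=\max\{z,0\}$. For a set function $g$, let $\partial_jg(S)=g(S+j)-g(S)$. For distinct $i,j\notin S$, let $\partial_{ij}g(S)=\partial_jg(S+i)-\partial_jg(S)$. The function $g$ is supermodular exactly when all these second differences are non-negative.

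Call an input $(A,f_0)$ *$(M,\alpha)$-hard* if the following holds. For any at most $M$ sets and any at most $M$ feasible points, some non-negative monotone submodular $f$ agrees with $f_0$ on the sets and has $F(\mathbf x)<\alpha\,\mathsf{OPT}$ at each of the points.

An execution on $f_0$ with at most $M$ queries is also an execution on such an $f$. Hence it cannot belong to a zero-error $\alpha$-approximation. Collecting the queries and outputs over all $2^\kappa$ random strings gives the claim about random bits. It therefore suffices to construct hard inputs. We may pad an input by repeating rows, and by adding variables that the objective ignores and whose columns duplicate an existing column.

### 2.1 Perturbing a function away from the queries

Fix a non-empty family $\mathcal Q\subseteq2^N$ and $\rho\in[0,1]$. Let $S_\rho$ retain each element of $S$ independently with probability $\rho$. Define

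$$\operatorname{dist}(T)=\min_{Q\in\mathcal Q}|T\setminus Q|,\qquad D(S)=\mathbb E[\operatorname{dist}(S_\rho)].$$

The function $D$ vanishes on all subsets of members of $\mathcal Q$, and $0\le D(S)\le\rho|S|$.

**Lemma 4.** *We have $0\le\partial_jD\le\rho$ and $\partial_{ij}D\ge-\rho^2$. Further, suppose that $0\le\mathbf x'\le\mathbf x\le\mathbf 1$ and $\mathbf x'\le\delta\mathbf 1$. Then for every integer $d\ge1$,*

$$\mathbb E[D(R(\mathbf x))]\ \ge\ \rho\,x'(N)-(d-1)-\sum_{Q\in\mathcal Q}\frac{(\rho\delta|Q|)^d}{d!}.$$

*Proof.* The first differences of $\operatorname{dist}$ lie in $\{0,1\}$, so its second differences are at least $-1$. For $i,j\notin S$ we have

$$\partial_jD(S)=\rho\,\mathbb E[\partial_j\operatorname{dist}(S_\rho)],\qquad \partial_{ij}D(S)=\rho^2\,\mathbb E[\partial_{ij}\operatorname{dist}(S_\rho)].$$

This proves the first statement.

Let $T=R(\rho\mathbf x')$. By monotonicity, $\mathbb E[D(R(\mathbf x))]\ge\mathbb E[\operatorname{dist}(T)]$. Every integer $z\ge0$ satisfies $z\le d-1+\binom zd$. Therefore

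$$\operatorname{dist}(T)=|T|-\max_Q|T\cap Q|\ \ge\ |T|-(d-1)-\sum_Q\binom{|T\cap Q|}{d}.$$

Each $d$-subset of $Q$ lies in $T$ with probability at most $(\rho\delta)^d$. Taking expectations completes the proof. □

We next add a multiple of $D$ to the exponent of $e^{-|S|/k}$. A cutoff switches the perturbation off on large sets, so that large queries can be left out of $\mathcal Q$. Let $\beta\ge1$, $K\ge2$ and $k\ge K(\beta+2)$ be real numbers. Set

$$\rho=\frac\beta k,\qquad \sigma=\frac1{\beta+1+2/K},\qquad \psi(S)=\Big(1-\frac{|S|}{Kk}\Big)_+D(S),$$

$$\boxed{\,b(S)=\exp\big(-|S|/k+\sigma^2\psi(S)\big).\,}\tag{2}$$

**Lemma 5.** *The function $b$ is non-increasing and supermodular, and $b(\emptyset)=1$.*

*Proof.* Fix $S$ and distinct $i,j\notin S$. Let $\omega_0,\omega_1,\omega_2$ be the values of the cutoff at sizes $|S|,|S|+1,|S|+2$. The cutoff is convex, non-increasing and $\frac1{Kk}$-Lipschitz, with values in $[0,1]$. Lemma 4 gives $\partial_j\psi\le\rho$ and

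$$\begin{aligned}\partial_{ij}\psi&=\omega_2\,\partial_{ij}D+(\omega_2-\omega_1)(\partial_iD+\partial_jD)+(\omega_2-2\omega_1+\omega_0)D\\&\ge-\rho^2-\frac{2\rho}{Kk}\ \ge\ -\frac{(\beta+1/K)^2}{k^2}.\end{aligned}$$

Write $b=e^{-\phi}$ and $\nu=\sigma(\beta+1/K)/k$. Then $\partial_{ij}\phi\le\nu^2$. Also,

$$\partial_j\phi\ge\frac{1-\sigma^2\beta}{k}\ge\frac{1-\sigma}{k}>0,$$

so $b$ is non-increasing. Since $1-\sigma-k\nu=\sigma/K\ge1/k$, the inequality $1-e^{-z}\ge z-z^2/2$ yields

$$1-e^{-\partial_j\phi}\ \ge\ \frac{1-\sigma}k-\frac1{2k^2}\ \ge\ \nu.$$

The same holds for $i$. Consequently,

$$\frac{\partial_{ij}b}{b}=(1-e^{-\partial_i\phi})(1-e^{-\partial_j\phi})+e^{-\partial_i\phi-\partial_j\phi}\big(e^{-\partial_{ij}\phi}-1\big)\ \ge\ \nu^2-\nu^2=0.$$

Finally, $D(\emptyset)=0$ gives $b(\emptyset)=1$. □

### 2.2 Adversary template

We now hide a good solution. Let $\zeta\in(0,\frac1{50}]$ and $L=\lceil\zeta^{-2}\rceil$. The ground set is $N=V\times[L]$, where $V$ is a set of *positions*. A *transversal* contains exactly one element $(v,l)$ for each position $v$. The queries are answered by the monotone submodular function

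$$f_0(S)=1-\max\{\zeta,\ e^{-|S|/k}\}.$$

**Theorem 6.** *Let $\beta\ge1$, $K\ge2$, $M\ge1$ and $\delta>0$, and let $d\ge1$ be an integer. Suppose that*

$$k\ \ge\ \max\{K(\beta+2),\ \zeta^{-2},\ \zeta^{-1}\log_2(4M)\}.\tag{3}$$

*Let $\mathcal Q_0$ be a family of at most $M$ sets. Let $\mathcal X\subseteq[0,1]^N$ consist of at most $M$ points, each with $x(N)\le k$. Then there are a transversal $O$ and a monotone submodular $f:2^N\to[0,1]$ such that:*

*(i) $f$ agrees with $f_0$ on $\mathcal Q_0$.*

*(ii) $F(\tau\mathbf 1_O)\ge1-4\zeta$ whenever $\tau\le1$ and $(1-\zeta)k\le\tau|V|\le k$.*

*(iii) Every $\mathbf x\in\mathcal X$ satisfies $F(\mathbf x)\le1-\exp(-x(N)/k+\sigma^2\Gamma)+\zeta$, where*

$$\Gamma=\Big(\beta\big(\mu-\zeta-\tfrac2K\big)-(d-1)-M\frac{((K+1)\beta\delta)^d}{d!}\Big)_+,\qquad \mu=\frac1k\sum_{j:\,x_j\le\delta}x_j.$$

*Proof.* Form $\mathcal Q_1$ from $\mathcal Q_0$ by replacing each set with more than $\lceil k\ln(1/\zeta)\rceil$ elements by a subset of exactly that size.

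Choose the transversal $O$ uniformly at random. For $Q\in\mathcal Q_1$ and $\mathbf x\in\mathcal X$, both $|Q\cap O|$ and $x(O)$ are sums of independent $[0,1]$-valued variables. Their means are at most $\zeta^2(k\ln(1/\zeta)+1)\le\zeta k/6$. By the Chernoff bound, each exceeds $\zeta k$ with probability at most $2^{-\zeta k}\le1/(4M)$. We can therefore fix $O$ with

$$|Q\cap O|\le\zeta k\quad(Q\in\mathcal Q_1),\qquad x(O)\le\zeta k\quad(\mathbf x\in\mathcal X).\tag{4}$$

Define $b$ by (2), using the family $\mathcal Q=\{\emptyset\}\cup\{Q\in\mathcal Q_1:|Q|\le(K+1)k\}$. Let

$$a(u)=\begin{cases}e^{-u}&0\le u\le\zeta,\\ e^{-\zeta}(1+\zeta-u)_+&u\ge\zeta.\end{cases}$$

This function is non-negative, convex and non-increasing, and $1-u\le a(u)\le(1+\zeta-u)_+$. Set

$$\boxed{\,f(S)=1-\max\big\{\zeta,\ a(|S\cap O|/k)\cdot b(S\setminus O)\big\}.\,}$$

The product in this formula is non-increasing, with values in $[0,1]$. It is also supermodular. For two elements of $O$, this follows from the convexity of $a$. For two elements outside $O$, it follows from Lemma 5. For one element of each kind, the second difference is a product of two non-positive first differences. Thus $f$ is the minimum of a monotone submodular function and the constant $1-\zeta$, and so is monotone submodular.

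To prove (i), let $Q\in\mathcal Q_1$. By (4), the first factor equals $e^{-|Q\cap O|/k}$. Either $Q\in\mathcal Q$ or $|Q\setminus O|\ge Kk$, and in both cases $\psi(Q\setminus O)=0$. Hence $f(Q)=f_0(Q)$. Any other member of $\mathcal Q_0$ contains a set on which both functions already equal their maximum value $1-\zeta$.

To prove (ii), let $u=|R(\tau\mathbf 1_O)|/k$. Its mean is at least $1-\zeta$, and its variance is at most $1/k\le\zeta^2$. Since $b(\emptyset)=1$,

$$1-F(\tau\mathbf 1_O)\le\zeta+\mathbb E[(1+\zeta-u)_+]\le3\zeta+\mathbb E|u-\mathbb Eu|\le4\zeta.$$

To prove (iii), let $R'=R(\mathbf x)\setminus O$. This set is independent of $R(\mathbf x)\cap O$. Using $a(u)\ge1-u$, then (4), $b\le1$ and Jensen's inequality, we obtain

$$1-F(\mathbf x)\ \ge\ (1-\zeta)\,\mathbb E[b(R')]\ \ge\ \exp\big(-x(N)/k+\sigma^2\,\mathbb E[\psi(R')]\big)-\zeta.$$

We have $\mathbb E[|R'|^2]\le k^2+k\le2k^2$ and $D(S)\le\rho|S|$. It follows that

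$$\mathbb E[\psi(R')]\ \ge\ \mathbb E[D(R')]-\frac{\rho\,\mathbb E[|R'|^2]}{Kk}\ \ge\ \mathbb E[D(R')]-\frac{2\beta}K.$$

Apply Lemma 4 to the restriction of $\mathbf x$ to $N\setminus O$, with $\mathbf x'$ retaining those of its coordinates that are at most $\delta$. By (4), $x'(N)\ge(\mu-\zeta)k$. The family $\mathcal Q$ has at most $M$ non-empty members, each with $\rho|Q|\le(K+1)\beta$. Together with $\psi\ge0$, this gives $\mathbb E[\psi(R')]\ge\Gamma$. □

### 2.3 Lower bound for disjoint constraints

The simplest way to make the coordinates small is to impose a small capacity at each position.

*Proof of Theorem 1.* Fix a small constant $\zeta$, and set

$$K=1/\zeta,\quad\beta=2d-1,\quad |V|=\lfloor n/L\rfloor,\quad k=\ln^2n,\quad\delta=k/|V|,\quad M=n^{d-\gamma}.$$

The constraints are $\sum_lx_{v,l}\le\delta$ for $v\in V$, so the width is $\delta$. We pad to $n$ variables. For large $n$, condition (3) holds, $\delta\le1$, and $M\delta^d=o(1)$.

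Given the queries and the feasible points, increase each point on $N$ until all the constraints are tight. This cannot decrease its value under any monotone objective. Each point now has $x(N)=k$ and $\mu=1$.

Apply Theorem 6. The point $\delta\mathbf 1_O$ is feasible, so $\mathsf{OPT}\ge1-4\zeta$. Each of the given points satisfies

$$F(\mathbf x)\ \le\ 1-\exp\Big(-1+\frac{d-3\beta\zeta-o(1)}{(2d+2\zeta)^2}\Big)+\zeta.$$

For $\zeta$ sufficiently small and then $n$ sufficiently large, the input is $(n^{d-\gamma},\,1-e^{-1+1/(4d)}+\gamma)$-hard. □

## 3 Lower bound for a given width

When $W\ge1$, the constraints cannot prohibit an individual large coordinate. Instead, we make large coordinates reduce the total mass available. A solution will then lose value either by having too little mass or through the perturbation of Section 2.

### 3.1 Packing constraints that penalize large coordinates

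Let $q=\lceil16/\epsilon^2\rceil$. There is a multiset of $O(q^2)$ vectors in $\{-1,1\}^q$ whose uniformly random member $\xi$ has unbiased, four-wise independent coordinates [1]. Let $\Xi$ consist of the members with $|\sum_v\xi_v|\le4\sqrt q$.

We use the fourth moment method [4]. For $\mathbf z\in\mathbb R^q$, we have $\mathbb E[(\xi\cdot\mathbf z)^2]=\|\mathbf z\|_2^2$ and $\mathbb E[(\xi\cdot\mathbf z)^4]\le3\|\mathbf z\|_2^4$. Hölder's inequality gives $\mathbb E|\xi\cdot\mathbf z|\ge\|\mathbf z\|_2/\sqrt3$. By Chebyshev's inequality, $\Pr[\xi\notin\Xi]\le1/16$. By Cauchy–Schwarz, this event contributes at most $\|\mathbf z\|_2/4$ to the expectation. Hence

$$\mathbb E\big[\,|\xi\cdot\mathbf z|\,\mathbf 1_{\xi\in\Xi}\big]\ \ge\ \|\mathbf z\|_2/4.\tag{5}$$

Let $s$ be a positive even integer. A *gadget* has variables $\mathbf y=(\mathbf y_1,\dots,\mathbf y_s)$, with each $\mathbf y_g\in\mathbb R_+^q$, and the following $O(2^sq^2)$ constraints:

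$$\sum_{(g,v):\ \chi_g\xi_v=1}y_{g,v}\le W\qquad(\chi\in\{-1,1\}^s,\ \xi\in\Xi),\tag{6}$$

$$\sum_{g\in I}\|\mathbf y_g\|_1\le W\qquad(I\subseteq[s],\ |I|=s/2).\tag{7}$$

**Lemma 7.** *The constant vector of total mass $(1-\epsilon)2W$ is feasible for the gadget. Every feasible $\mathbf y$ has slack $z:=2W-\|\mathbf y\|_1\ge0$. For any $\delta>0$, its coordinates that exceed $\delta$ sum to at most*

$$z\Big(1+4\sqrt{2W/(s\delta)}\Big).$$

*Proof.* Maximizing over $\chi$ shows that (6) is equivalent to

$$\|\mathbf y\|_1+\sum_g|\xi\cdot\mathbf y_g|\le2W\qquad(\xi\in\Xi).$$

For the constant vector, the left side is at most $(1+4/\sqrt q)\|\mathbf y\|_1\le2W$, and (7) is immediate. For any feasible $\mathbf y$, summing (5) over $g$ gives

$$\sum_g\|\mathbf y_g\|_2\le4z.\tag{8}$$

Let $Y_g=\|\mathbf y_g\|_1$, ordered so that $Y_1\ge\dots\ge Y_s$. By (7), $Y_{s/2}\le2W/s$. Therefore

$$\sum_g\Big(Y_g-\frac{2W}s\Big)_+\le\sum_{g\le s/2}(Y_g-Y_{s/2})\le\sum_{g\le s/2}Y_g-\sum_{g>s/2}Y_g\le z.\tag{9}$$

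Let $h_g$ be the sum of the coordinates of $\mathbf y_g$ that exceed $\delta$. Then $h_g\le Y_g$ and $h_g\le\|\mathbf y_g\|_2^2/\delta$. The minimum of two non-negative numbers is at most their geometric mean, so

$$h_g\le\Big(Y_g-\frac{2W}s\Big)_++\min\Big\{h_g,\frac{2W}s\Big\}\le\Big(Y_g-\frac{2W}s\Big)_++\|\mathbf y_g\|_2\sqrt{\frac{2W}{s\delta}}.$$

Sum over $g$ and use (8) and (9). □

### 3.2 Choice of parameters

We have not tried to optimize the constants below.

*Proof of Theorem 2(b).* Take $C=2^{54}$, and let $c\le1/6400$ be sufficiently small. Then $n\ge c^{-20}$ is large. Let $s$ be the largest even integer with $2^s\le\sqrt m$, so that $s\ge\frac12\ln m$. Set

$$\zeta=\epsilon,\quad d=\Big\lfloor\frac1{1600\epsilon}\Big\rfloor,\quad\beta=8d,\quad K=16,\quad\delta=\frac{2^{18}}\Delta,\quad M=\Delta^{d/2}.$$

Let $V$ index the variables of $G=\lceil\epsilon^{-2}\ln\Delta/(2W)\rceil$ disjoint gadgets, and put $k=2WG$. Then $k\ge\epsilon^{-2}\ln\Delta$, which implies (3). On $N=V\times[L]$, impose the gadget constraints on the sums $y_v=\sum_lx_{v,l}$. After division by $W$, all entries lie in $\{0,1/W\}$.

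We first check the size of the system. The hypotheses give $G\le n^{3/20}\ln n$ and $s\le n^{1/20}$, and both $q$ and $L$ are $O(n^{2/20})$. Thus there are $GsqL=O(n^{8/20}\ln n)\le n$ variables and $O(n^{7/20}\ln n)\sqrt m\le m$ constraints. We pad to size $m\times n$.

By Lemma 7, every feasible point has $x(N)\le k$, so Theorem 6 applies. Let $\tau=(1-\epsilon)2W/(sq)$. Then $\tau\le1/(4\Delta)\le1$ and $\tau|V|=(1-\epsilon)k$. The point $\tau\mathbf 1_O$ is feasible by Lemma 7. Hence $\mathsf{OPT}\ge1-4\epsilon$.

We claim that every feasible $\mathbf x$ satisfies

$$-x(N)/k+\sigma^2\Gamma\ \ge\ -1+16\epsilon.\tag{10}$$

This is clear if $x(N)\le(1-16\epsilon)k$, because $\Gamma\ge0$. Otherwise, the slacks of the gadgets sum to at most $16\epsilon k$. Our choices give

$$1+4\sqrt{2W/(s\delta)}\le1+\frac1{64\epsilon}\le\frac1{32\epsilon}.$$

By Lemma 7, the positions with $y_v>\delta$ carry mass at most $k/2$. At every other position, all coordinates of $\mathbf x$ are at most $\delta$. Thus $\mu\ge\frac12-16\epsilon$ and $\mu-\zeta-2/K\ge\frac14$. Using $d!\ge(d/e)^d$, we also have

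$$M\frac{((K+1)\beta\delta)^d}{d!}\le M(136e\,\delta)^d\le\big(2^{27}\Delta^{-1/2}\big)^d\le1.$$

It follows that $\Gamma\ge2d-(d-1)-1=d$. Since $\sigma\ge1/(10d)$, we get $\sigma^2\Gamma\ge1/(100d)\ge16\epsilon$. This proves (10).

Each point in $\mathcal X$ now satisfies

$$F(\mathbf x)\le1-\frac{1+16\epsilon}e+\epsilon\le1-\frac1e-4\epsilon<\Big(1-\frac1e-\epsilon\Big)(1-4\epsilon).$$

The input is therefore $(M,\,1-1/e-\epsilon)$-hard, and $M\ge\Delta^{1/(6400\epsilon)}$. □

## 4 Deterministic MWU for the multilinear relaxation

For the upper bounds, we group the random choices into blocks. Only a few blocks are typically active, so the relevant outcomes can be enumerated. Variables with zero columns can be set to 1 and absorbed into $f$, and we assume that there are none. We do not assume that $f(\emptyset)=0$.

The algorithm takes an accuracy $\theta\in(0,\frac12)$ and integers $\ell\ge r\ge1$. Put

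$$\eta=\frac{\ln m}\theta,\qquad H=\Big\lceil\frac{\ln m}{W\theta^2}\Big\rceil,\qquad\delta=\frac1H,\qquad B=rH.$$

We maintain blocks $X_1,\dots,X_B\subseteq N$. For $J\subseteq[B]$, write $X_J=\bigcup_{h\in J}X_h$. In all expectations below, $J$ contains each index independently with probability $\delta$, so $\mathbb E|J|=r$. Define

$$\Phi=\mathbb E[f(X_J)],\qquad p=\Pr[\,|J|\le\ell\,],\qquad g(j,h)=\mathbb E\big[\mathbf 1_{|J|\le\ell}\ \partial_jf(X_J\cup X_h)\big].$$

The algorithm computes $g$ by enumeration. The potential $\Phi$ is used only in the analysis.

**Algorithm 1** MWU on blocks

```
 1: procedure MWU-BLOCKS(f, A, θ, r, ℓ):
 2:     X_1 = ... = X_B = ∅;  w = 1;  t = 0
 3:     while t < 1 do
 4:         c_j = (Σ_i w_i A_ij) / (Σ_i w_i)  for all j
 5:         choose (j, h) maximizing g(j, h) / c_j
 6:         if g(j, h) = 0 then leave the loop
 7:         X_h = X_h + j;  t = t + δ c_j
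 8:         w_i = w_i exp(η δ A_ij)  for all i
 9:     end while
10:     z_j = 1 − (1 − δ)^(n_j), where n_j blocks contain j
11:     return x = z / (1 + 4θ)
12: end procedure
```

### 4.1 Analysis

The feasibility argument is the one used in [9].

**Lemma 8.** *The output of Algorithm 1 is feasible.*

*Proof.* Since $\eta\delta A_{ij}\le\theta$, an iteration multiplies $\sum_iw_i$ by at most $\exp((1+\theta)\eta\delta c_j)$. At termination, $t\le1+\delta/W\le1+\theta$. Therefore

$$(A\mathbf z)_i\le\delta\sum_jA_{ij}n_j=\frac{\ln w_i}\eta\le\frac{\ln m}\eta+(1+\theta)^2\le1+4\theta.$$

The box constraints hold because $\mathbf z\in[0,1]^N$. □

**Lemma 9.** *At termination, $\Phi\ge p\big(1-\frac1e-\frac{1-2/e}r\big)\mathsf{OPT}$.*

*Proof.* Let $\mathbf x^*$ be an optimal solution. For every set $S$, monotonicity and submodularity give $\mathsf{OPT}\le f(S)+\sum_jx_j^*\,\partial_jf(S)$. Hence, for each block $h$,

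$$\sum_jx_j^*\,g(j,h)\ \ge\ p\,\mathsf{OPT}-\mathbb E[f(X_{J+h})].\tag{11}$$

The function $J\mapsto f(X_J)$ is non-negative, monotone and submodular. In particular, $\sum_{h\in J}(f(X_J)-f(X_{J-h}))\le f(X_J)$. It follows that

$$\begin{aligned}\frac1B\sum_h\big(\mathbb E[f(X_{J+h})]-\Phi\big)&\le\frac1B\sum_h\mathbb E[f(X_{J+h})-f(X_{J-h})]\\&=\frac1{B\delta}\,\mathbb E\Big[\sum_{h\in J}\big(f(X_J)-f(X_{J-h})\big)\Big]\le\frac\Phi r.\end{aligned}$$

Put $\lambda=1+1/r$. Average (11) over $h$ and use $\sum_jx_j^*c_j\le1$. The pair chosen in line 5 then satisfies

$$g(j,h)/c_j\ \ge\ p\,\mathsf{OPT}-\lambda\Phi.$$

Adding $j$ to $X_h$ increases $\Phi$ by $\delta\,\mathbb E[\partial_jf(X_{J+h})]\ge\delta\,g(j,h)$. Thus the iteration multiplies $(p\,\mathsf{OPT}/\lambda-\Phi)_+$ by at most $e^{-\lambda\delta c_j}$. If the loop ends in line 6, this quantity is zero. Otherwise, the increments $\delta c_j$ sum to at least 1. In both cases,

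$$\Phi\ge p\,\frac{1-e^{-\lambda}}{\lambda}\,\mathsf{OPT}.$$

The function $(1-e^{-\lambda})/\lambda=\int_0^1e^{-\lambda u}\,du$ is convex. At $\lambda=1$ it has value $1-1/e$ and derivative $-(1-2/e)$, which proves the bound. □

The next inequality is a special case of [7, Lemma 3.4]. We include its short proof.

**Lemma 10.** *We have $F(\mathbf z)\ge\Phi$.*

*Proof.* Split a block $X$ into $X-j$ and $\{j\}$, each active independently with probability $\delta$. Conditioned on the union $T$ of the other active blocks, the expected value changes by

$$\delta(1-\delta)\big[f(T\cup(X-j))+f(T+j)-f(T\cup X)-f(T)\big]\ge0.$$

Once all the blocks have been split into singletons, the union of the active ones is distributed as $R(\mathbf z)$. □

**Corollary 11.** *Algorithm 1 achieves the ratio $\frac p{1+4\theta}\big(1-\frac1e-\frac{1-2/e}r\big)$ with $O(n^2r^2e^rH^{\ell+2})$ queries. If $H=1$, it makes $O(n^2r^2)$ queries.*

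*Proof.* The function $F$ is non-negative and concave along non-negative directions. Hence $F(\mathbf x)\ge F(\mathbf z)/(1+4\theta)$, and the ratio follows from Lemmas 8–10.

No pair $(j,h)$ is inserted twice, so there are at most $nB+1$ iterations. Each computes $nB$ values of $g$, with two queries for each relevant $J$. The number of such sets $J$ is at most $\sum_{i\le\ell}B^i/i!\le e^rH^\ell$. If $H=1$, only $J=[B]$ has positive probability. □

*Proof of Theorem 2(a).* Take $\theta=\epsilon/8$, $r=\lceil4/\epsilon\rceil$ and $\ell=2r$. Chebyshev's inequality gives $p\ge1-1/r$. The ratio is therefore at least

$$(1-\epsilon/2)(1-\epsilon/4)(1-1/e-\epsilon/4)\ge1-1/e-\epsilon.$$

Here $H=\lceil64\Delta\rceil$, and both query bounds follow from Corollary 11. □

### 4.2 Systems of arbitrary width

Variables with very large coefficients are so rarely sampled that their contribution is almost linear.

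**Lemma 12.** *For $\theta\in(0,\frac12)$, problem (1) reduces to an instance of the same size and width at least $\theta/n$. The reduction loses a factor $1-\theta$ and uses $n$ additional queries.*

*Proof.* Let $u_j=1/\max_iA_{ij}$ and $T=\{j:u_j<\theta/n\}$. Multiply each column $j\in T$ by $u_j$, and define the monotone submodular function

$$f'(S)=f(S\setminus T)+\sum_{j\in S\cap T}u_jf(\{j\}).$$

Setting $x_j=u_jx'_j$ on $T$, and $x_j=x'_j$ elsewhere, is a bijection between the two feasible regions. Subadditivity gives $F(\mathbf x)\le F'(\mathbf x')$.

Since $x(T)\le\theta$, the set $R(\mathbf x)\cap T$ is empty with probability at least $1-\theta$. For $j\in T$, it equals $\{j\}$ with probability at least $(1-\theta)x_j$. Counting only these disjoint events, and using independence and monotonicity, gives $F(\mathbf x)\ge(1-\theta)F'(\mathbf x')$. □

*Proof of Theorem 3.* For the first statement, apply Lemma 12 and Theorem 2(a), each with accuracy $\epsilon/2$.

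For the second, let $r$ be the largest integer for which $\ell=r+\lceil r^{2/3}\rceil$ satisfies $\ell+5\le d$. Then $r/d\to1$ as $d\to\infty$. Apply Lemma 12 and Corollary 11 with $\theta=r^{-2}$.

For fixed $d$ and polynomial $m$, we have $H=O(n\ln n)$. The number of queries is thus at most $n^{\ell+5}\le n^d$ for large $n$. The Chernoff bound gives $p\ge1-\exp(-r^{1/3}/3)$. Hence the ratio is at least $1-1/e-(1-2/e+o(1))/d$, where the $o(1)$ term tends to zero as $d\to\infty$. Since $1-2/e<0.27$, the theorem follows. □
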